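# Bracketings of the reversed relevation transform and their connection to records and tree heights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reversed relevation transform is not associative, so $n$ copies of an absolutely continuous lifetime distribution $F$ can be combined in a Catalan number of ways. We prove that, as $n\to\infty$, all but a vanishing fraction of these products lie within Kolmogorov distance $n^{-1/9}$ of the distribution of a lower record value of $F$. The index of the record is one plus the left height of the bracketing tree. Consequently, if $X$ is drawn from a uniformly chosen product, then $-\log F(X)/\sqrt n$ converges in law to the theta distribution. The proof rests on an exact identity for the hazard rate of a relevation product. The same identity yields an explicit limit law, different from the Gumbel law, for the product nested to the right. A limit law for the balanced product is also given.

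## 1. Introduction

In this paper we study how the position of the brackets affects an iterated reversed relevation transform. Di Crescenzo and Toomaj [7] defined this transform of two cumulative distribution functions (CDFs) by
$$
G\,\widetilde{\#}\,F(x)=G(x)+F(x)\int_x^\infty \frac{{\rm d}G(y)}{F(y)},\qquad x>0. \tag{1}
$$
They examined the sequence $F_1=F$, $F_{k+1}=F_k\widetilde{\#}F_k$, whose terms are products of copies of $F$ with the brackets placed in a balanced way. Since (1) is not associative, this is one choice among exponentially many. We ask what a product of $n$ copies of $F$ looks like for a *typical* bracketing.

In the language of the training model of [7], a bracketing is a hierarchical plan. The elementary plan $\bullet$ is a single attempt at a task, whose completion time has CDF $F$. The plan $ab$ carries out $a$, and then repeats $b$ independently until it beats the time achieved by $a$. Let $X_t$ be the time achieved by the plan $t$. The answer involves the integer $h(t)$ defined by
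$$
h(\bullet)=1,\qquad h(ab)=\max\{h(a)+1,\ h(b)\}. \tag{2}
$$
Our main result, Theorem 1, concerns absolutely continuous $F$ and large $n$. It states that, for all but a fraction $O((\log n)^{-3})$ of the bracketings of $n$ factors, the CDF of $X_t$ differs by at most $n^{-1/9}$ from that of the $h(t)$th lower record value of $F$. Since $h(t)$ is typically of order $\sqrt n$, a typical plan with $n$ factors is worth only about $\sqrt n$ records.

The transform (1) is dual to the relevation transform of Krakowski [10]. Products nested to the left lead to record values and nonhomogeneous Poisson processes; see [10], Baxter [3] and Psarrakos and Navarro [13]. For comparisons with replacement by new units, see Belzunce *et al.* [4]. Balanced products were studied by Kapodistria and Psarrakos [9] and in [7]. To our knowledge, no limit theorem is available for other bracketings.

Two related lines of work do not cover our problem. Ataei and Forouzi [2] obtain limit laws for the iterates of one fixed distortion of a CDF, and Broutin *et al.* [5] treat recursions with finitely many states on random trees. Here the state is a distribution, and (1) is not stochastically monotone in $F$. We therefore work with hazard rates.

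Section 2 reduces the problem to the exponential distribution and gives elementary stochastic bounds. Section 3 contains the hazard rate identity and the analytic estimates. The connection with records and random trees is proved in Section 4. In Section 5 we find the limit laws of the right-nested product and of the sequence of [7].

## 2. Background and preliminary results

Throughout, $F$ is the CDF of an absolutely continuous nonnegative random variable, with $F(x)>0$ for $x>0$, and $T=-\log F$. We write $\Gamma_k$ for a sum of $k$ independent exponential variables with unit mean, and $\le_{\rm st}$ for the usual stochastic order. The $k$th lower record value of $F$ has CDF
$$
F_{[k]}(x)=\mathbb P(\Gamma_k>T(x))=F(x)\sum_{j=0}^{k-1}\frac{T(x)^j}{j!}.
$$

**Definition 1.** A *bracketing* is either the symbol $\bullet$ or an ordered pair $ab$ of bracketings. We set $F_\bullet=F$ and $F_{ab}=F_a\widetilde{\#}F_b$, and denote by $X_t$ a random variable with CDF $F_t$.

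We regard $t$ as a binary tree with $|t|$ leaves, and identify each node with the subtree rooted there. Thus $h(t)-1$ is the *left height* of $t$, i.e. the largest number of left edges on a descending path. Every bracketing has a unique representation
$$
t=a_1(a_2(\cdots(a_k\,\bullet)\cdots)),\qquad k\ge0, \tag{3}
$$
and then $h(t)=1+\max_i h(a_i)$, an empty maximum being $0$.

Define survival functions on $[0,\infty)$ by
$$
S_\bullet(x)=e^{-x},\qquad S_{ab}(x)=S_a(x)-S_b(x)\int_0^x\frac{S_a'(y)}{S_b(y)}\,{\rm d}y. \tag{4}
$$
A change of variable in (1) gives $F_t=S_t\circ T$ by induction. Hence
$$Y_t=T(X_t)$$
has survival function $S_t$, whatever $F$ is. Since (4) is the ordinary relevation transform, our results apply to that transform too, with $T$ replaced by the cumulative hazard function and with upper records.

Let $\lambda_t=-S_t'/S_t$ be the hazard rate of $Y_t$. Differentiating (4), we get
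$$
S_{ab}'=-\lambda_b\,(S_{ab}-S_a),\qquad\text{i.e.}\qquad \lambda_{ab}=\lambda_b\Big(1-\frac{S_a}{S_{ab}}\Big). \tag{5}
$$
By induction, $S_t$ is smooth and positive, and $0<\lambda_t(x)\le1$ for $x>0$. Let $R_t(y)$ denote the residual lifetime $[Y_t-y\,|\,Y_t>y]$. Then (4) means that
$$
Y_{ab}\stackrel{D}{=}Y_a+R_b(Y_a), \tag{6}
$$
where, given $Y_a=y$, the second term is distributed as $R_b(y)$.

**Example 1.** For three factors,
$$
S_{(\bullet\bullet)\bullet}(x)=\Big(1+x+\frac{x^2}2\Big)e^{-x},\qquad S_{\bullet(\bullet\bullet)}(x)=\big(1+(1+x)\log(1+x)\big)e^{-x}.
$$
For the left-nested bracketings $l_1=\bullet$, $l_{n+1}=l_n\bullet$, relation (6) gives $Y_{l_n}\stackrel D=\Gamma_n$, so that $F_{l_n}=F_{[n]}$.

**Proposition 1.** *For every bracketing $t$ and all $x,y\geq0$,*

*(i) $\Gamma_1\le_{\rm st}R_t(y)\le_{\rm st}\Gamma_{|t|}$;*

*(ii) $1-S_t(x)\le(1-e^{-x})^{|t|}$;*

*(iii) $\Gamma_{h(t)}\le_{\rm st}Y_t\le_{\rm st}\Gamma_{|t|}$.*

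**Proof.** The lower bound in (i) follows from $\lambda_t\le1$. For the upper bound, use (6) and condition on $Y_{ab}>y$. If $Y_a\le y$, the residual lifetime is distributed as $R_b(y)$. Otherwise it is $R_a(y)$ followed by a residual lifetime of $Y_b$. The bound follows by induction.

From (4) we have $1-S_{ab}\le(1-S_a)(1-S_b)$, which is [7, Proposition 1]. This gives (ii), and also $Y_{ab}\ge_{\rm st}Y_b$. By (i) and (6), $Y_{ab}\ge_{\rm st}Y_a+\Gamma_1$ with independent summands. The lower bound in (iii) now follows from (2), and the upper bound is (i) with $y=0$. $\square$

## 3. Bounds for the hazard rate

For $z>0$ let $\Phi(z)=z-1-\log z\ge0$. Since $\Phi''(z)=z^{-2}$, we have
$$
\frac{(1-z)^2}{2}\le\Phi(z)\le\frac{(1-z)^2}{2z^2},\qquad 0<z\le1. \tag{7}
$$
The following identity is our main tool.

**Lemma 1.** *Let $\Delta_t=(\log\lambda_t)'-\Phi(\lambda_t)$. Then $\Delta_\bullet=0$ and, on $(0,\infty)$,*
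$$
\Delta_{ab}=\Delta_b+\Phi\Big(\frac{\lambda_a\lambda_b}{\lambda_{ab}}\Big)-\Phi(\lambda_a). \tag{8}
$$
*In particular, for $t$ as in (3),*
$$
(\log\lambda_t)'\ge\Phi(\lambda_t)-\sum_{i=1}^k\Phi(\lambda_{a_i}). \tag{9}
$$

**Proof.** Put $\rho=S_a/S_{ab}$ and $\kappa=\lambda_b/\lambda_{ab}=1/(1-\rho)$. Since $\rho'=\rho(\lambda_{ab}-\lambda_a)$, we have
$$
(\log\lambda_{ab})'-(\log\lambda_b)'=(\kappa-1)(\lambda_a-\lambda_{ab}).
$$
Moreover, $\Phi(\lambda_{ab})-\Phi(\lambda_b)=\log\kappa-(\kappa-1)\lambda_{ab}$. Subtracting,
$$
\Delta_{ab}-\Delta_b=(\kappa-1)\lambda_a-\log\kappa=\Phi(\kappa\lambda_a)-\Phi(\lambda_a).
$$
Iterating (8) and discarding the nonnegative terms gives (9). $\square$

**Remark 1.** The integral in (4) resembles the geometric Pitman transform, whose relation to the Toda lattice is described by O'Connell [12]. In that analogy (8) is an energy balance. We use no result from that theory.

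**Lemma 2.** *For $x\ge1$ we have $\Phi(\lambda_t(x))\le|t|\log(4|t|)$.*

**Proof.** Let $z=\min\{x,1\}$ and $c_t=(4|t|)^{1-|t|}$. We show by induction that $\lambda_t(x)\ge c_tz^{|t|-1}$ for all $x>0$. With $\rho$ as above, (4) and $\lambda_b\le1$ give
$$
\frac{1-\rho(x)}{\rho(x)}=\int_0^x\lambda_a(y)\frac{S_a(y)}{S_a(x)}\frac{S_b(x)}{S_b(y)}\,{\rm d}y\ge\frac1e\int_{x-z}^x\lambda_a(y)\,{\rm d}y\ge\frac we,
$$
where $w=c_az^{|a|}/|a|\le1$. Thus $1-\rho\ge w/(e+w)\ge w/4$. By (5),
$$\lambda_{ab}(x)\ge \frac{c_ac_b}{4|a|}\,z^{|ab|-1}\ge c_{ab}\,z^{|ab|-1}.$$
The lemma follows from $\Phi(\lambda_t)\le-\log\lambda_t$. $\square$

Inequality (9) shows that hazard rate bounds for subtrees combine through a sum of squares.

**Proposition 2.** *Let positive numbers $K_s$ be attached to the nodes of a bracketing, in such a way that every node $s=a_1(\cdots(a_k\bullet)\cdots)$ satisfies*
$$
K_s^2>32|s|\log(4|s|),\qquad K_s^2>4K_s+\sum_{i=1}^kK_{a_i}^2. \tag{10}
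$$
*Then $1-\lambda_s(x)\le(K_s+2h(s))/x$ for every node $s$ and all $x>0$.*

**Proof.** We prove by induction on $|s|$ that
$$
\Phi(\lambda_s(x))<\frac{K_s^2}{2(x-2h(s))^2},\qquad x>2h(s). \tag{11}
$$
Write $K=K_s$, $\lambda=\lambda_s$ and $\xi=x-2h(s)$. For $0<\xi\le4$, (11) follows from Lemma 2 and (10). Suppose that it fails for the first time at some $\xi>4$. At that point
$$
\Phi(\lambda)=\frac{K^2}{2\xi^2},\qquad -(1-\lambda)(\log\lambda)'=\frac{\rm d}{{\rm d}x}\Phi(\lambda)\ge-\frac{K^2}{\xi^3}.
$$
The upper bound in (7) gives $1-\lambda\ge K/(K+\xi)$, and therefore
$$
2\xi^2(\log\lambda)'\le\frac{2K^2}{\xi}+2K. \tag{12}
$$

On the other hand, $x-2h(a_i)\ge\xi+2$ for every $i$, and $\xi^2/(\xi+2)^2\le1-2/\xi$ for $\xi\geq4$. Hence (9), the induction hypothesis and (10) yield
$$
2\xi^2(\log\lambda)'>K^2-(K^2-4K)\Big(1-\frac2\xi\Big)\ge\frac{2K^2}\xi+2K.
$$
This contradicts (12), so (11) holds.

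For $\xi>K$, the lower bound in (7) now gives $1-\lambda\le K/\xi\le(K+2h(s))/x$. For $x\le K+2h(s)$ there is nothing to prove. $\square$

Proposition 2 will give the correct order of magnitude up to logarithmic factors. To remove these factors we use an integrated version of the bound. Put $Q_t(x)=e^xS_t(x)$ and
$$
M_t(\alpha)=\sup_{0<y\le x}\Big(\frac yx\Big)^{\alpha}\frac{Q_t(x)}{Q_t(y)}\in[1,\infty],\qquad\alpha\ge0.
$$
The function $M_t$ is nonincreasing. Since $(\log Q_t)'=1-\lambda_t$, we have $M_t(\alpha)=1$ whenever $1-\lambda_t(x)\le\alpha/x$ for all $x>0$.

**Lemma 3.** *Let $\alpha\ge1$, $\beta>0$, $\alpha\ne\beta$ and $\gamma=\max\{\alpha,\beta\}$. Then*
$$
M_{ab}(\gamma)\le\frac{\gamma}{|\alpha-\beta|}\,M_a(\alpha-1)\,M_b(\beta).
$$

**Proof.** We may assume that $M_a=M_a(\alpha-1)$ and $M_b=M_b(\beta)$ are finite. By (5), $(Q_{ab}/Q_b)'=\lambda_bQ_a/Q_b\le Q_a/Q_b$. So, for $y\le x$,
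$$
\frac{Q_{ab}(x)}{Q_{ab}(y)}\le\frac{Q_b(x)}{Q_b(y)}+\int_y^x\frac{Q_a(z)}{Q_{ab}(y)}\,\frac{Q_b(x)}{Q_b(z)}\,{\rm d}z.
$$
Again by (5), $Q_{ab}'=Q_{ab}-\lambda_b(Q_{ab}-Q_a)\ge Q_a$. Hence, for $z\ge y$,
$$
Q_{ab}(y)\ge\int_0^yQ_a(w)\,{\rm d}w\ge\frac{Q_a(z)}{M_a}\int_0^y\Big(\frac wz\Big)^{\alpha-1}{\rm d}w=\frac{Q_a(z)\,y^\alpha}{\alpha M_az^{\alpha-1}}.
$$
With $q=x/y$, the two estimates give
$$
\frac{Q_{ab}(x)}{Q_{ab}(y)}\le M_aM_b\Big(q^\beta+\alpha q^\beta\int_1^qw^{\alpha-\beta-1}{\rm d}w\Big)=M_aM_b\,\frac{\alpha q^\alpha-\beta q^\beta}{\alpha-\beta}.
$$
The last fraction is at most $\gamma q^\gamma/|\alpha-\beta|$. $\square$

## 4. Connection with records and tree heights

In this section we put
$$L=(\log n)^3,$$
and all statements are meant for $n$ larger than an absolute constant. The letters $c$ and $C$ denote positive absolute constants.

For an internal node $v=ab$, let
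$$
m(v)=\min\{|a|,|b|\},\qquad g(v)=|h(a)+1-h(b)|,
$$
and let $m(v)=1$ for a leaf. The *spine* of a bracketing is the path from the root to a leaf that moves from $ab$ to $a$ if $h(a)+1\ge h(b)$, and to $b$ otherwise.

**Definition 2.** A bracketing with $n$ leaves is *regular* if

- (C1) $\sum_{v\in\pi}\sqrt{m(v)}\le L\sqrt{|s|}$ for every node $s$ and every descending path $\pi$ starting at $s$;
- (C2) $h(s)\ge\sqrt{|s|}/L$ for every node $s$;
- (C3) $g(v)\ge\sqrt{|v|}/L^{10}$ for every node $v$ of the spine with $|v|\ge L^{126}$.

Under (C1), a descending path starting at $s$ has at most $L\sqrt{|s|}$ nodes. In particular,
$$
h(s)\le L\sqrt{|s|}. \tag{13}
$$

### 4.1. Regular bracketings

**Lemma 4.** *Let $s$ be a node of a bracketing with $n$ leaves that satisfies (C1).*

*(a) For all $x>0$, $\ 1-\lambda_s(x)\le(L^3\sqrt{|s|}-1)/x$.*

*(b) Let $1\le B\le n$ and $y_0=h(s)+2B+1$. For all $y\ge y_0$ and $z\ge0$,*
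$$
\mathbb P(R_s(y)>z)\le\exp\Big\{2L^{11}\frac{|s|^{3/2}}{B^3}-\frac{Bz}{y_0}\Big\}.
$$

**Proof.** (a) Let $\Sigma(s)$ be the sum of $\sqrt{|v|}$ over all nodes $v$ of $s$. Consider the nodes with $2^i\le|v|<2^{i+1}$. None of them has two children in this class, so they form at most $|s|/2^i$ descending paths, each with at most $L2^{(i+1)/2}$ nodes. They contribute at most $2L|s|$ to $\Sigma(s)$. Summing over $i$, we obtain $|s|\le\Sigma(s)\le L^2|s|$.

Take $K_s=5L\sqrt{\Sigma(s)}\le5L^2\sqrt{|s|}$. The first condition in (10) is clear, and the second holds because
$$K_s^2-\sum_iK_{a_i}^2\ge25L^2\sqrt{|s|}>4K_s.$$
Proposition 2 and (13) give (a).

(b) For each node $v$ put $\gamma_v=h(v)+B+|v|/n$ and $\ell_v=\log M_v(\gamma_v)$. We have $\ell_v=0$ if $v$ is a leaf and, by (a), also if $|v|\le B^2/L^6$. We claim that, for $v=ab$,
$$
\ell_v\le\ell_a+\ell_b+\frac{2L^4\sqrt{m(v)}}{B}. \tag{14}
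$$
Note that $\gamma_a\le\gamma_v-1$ and $\gamma_b\le\gamma_v-1/n$. Let $\delta=L^3\sqrt{m(v)}$.

If $\delta\le B/2$, apply Lemma 3 with $(\alpha,\beta)=(\gamma_v,\delta)$ when $|b|\le|a|$, and with $(\alpha,\beta)=(\delta,\gamma_v)$ otherwise. By (a), the smaller child contributes the factor $1$. Moreover, $\gamma_v/(\gamma_v-\delta)\le e^{2\delta/B}$.

If $\delta>B/2$, take $(\alpha,\beta)=(\gamma_v,\gamma_v-1/n)$. The prefactor in Lemma 3 is then $n\gamma_v\le3n^2\le e^{2L\delta/B}$. This proves (14).

The nodes of $s$ with $|v|>B^2/L^6$ are covered by at most $|s|L^6/B^2$ descending paths starting at $s$, because the minimal such nodes are disjoint subtrees. Hence (14) and (C1) give $\ell_s\le2L^{11}|s|^{3/2}/B^3$. Finally, since $\gamma_s\le y_0-B$,
$$
\mathbb P(R_s(y)>z)=e^{-z}\frac{Q_s(y+z)}{Q_s(y)}\le e^{\ell_s-z}\Big(1+\frac zy\Big)^{y_0-B}\le e^{\ell_s-Bz/y_0}.\qquad\square
$$

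Below we use the fact that a bound $\mathbb P(R>z)\le e^{A-\theta z}$, with $A\geq0$ and $\theta>0$, implies $\mathbb E R\le(A+1)/\theta$.

**Proposition 3.** *Every regular bracketing $t$ with $n$ leaves satisfies $\mathbb EY_t\le h(t)+L^{127}$.*

**Proof.** We follow $\varepsilon(v)=\mathbb EY_v-h(v)$ along the spine. Let $v=ab$ be a node of the spine with $N=|v|\ge L^{126}$. Let $v^+$ be its child on the spine, and $v^-$ its other child. Put
$$
B=\frac{\sqrt N}{5L^{10}}\ge\frac{L^{53}}5,\qquad y_0=h(v^-)+2B+1,\qquad y_1=h(v^+)-B.
$$
By (C3), $h(v^+)\ge h(v^-)+5B-1$. Together with (C2) and (13), this gives
$$
y_0+B\le y_1,\qquad \frac{\sqrt N}{2L}\le y_1\le L\sqrt N.
$$
Lemma 4(b) therefore yields
$$
\mathbb P(R_{v^-}(y)>z)\le\exp\Big\{250L^{41}-\frac z{5L^{11}}\Big\},\qquad y\ge y_0. \tag{15}
$$
In particular, $\mathbb ER_{v^-}(y)\le L^{53}$ for $y\ge y_0$. We also have
$$
\mathbb P(Y_{v^-}>y_1)\le n^{-6},\qquad\mathbb P(Y_{v^+}\le y_1)\le n^{-6}. \tag{16}
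$$
The first inequality follows from (15) with $y=y_0$ and $z=B$. The second follows from Proposition 1(iii), (13) and the Chernoff bound $\mathbb P(\Gamma_k\le k-B)\le e^{-B^2/(2k)}$.

*Case 1: $v^+=b$.* Here $h(v)=h(b)$. Take $Y_a$ and $Y_b$ independent, and let $Z=Y_a+R_b(Y_a)$ be generated independently of $Y_b$. The variable equal to $Y_b$ on $\{Y_b>Y_a\}$, and to $Z$ otherwise, is distributed as $Y_v$. Indeed, given $Y_a=y$, both alternatives have the law of $[Y_b\,|\,Y_b>y]$. Since $\mathbb EZ^2\le\mathbb E\Gamma_n^2\le2n^2$, the Cauchy–Schwarz inequality and (16) give
$$
\varepsilon(v)-\varepsilon(b)\le\mathbb E[Z;\,Y_b\le Y_a]\le2n^{-2}.
$$

*Case 2: $v^+=a$.* Here $h(v)=h(a)+1$, so that $\varepsilon(v)-\varepsilon(a)=\mathbb ER_b(Y_a)-1$ by (6). Let $y>y_1$.

If $|b|\le N/(16L^8)$, Lemma 4(a) gives $1-\lambda_b\le2L^4\sqrt{m(v)/N}\le1/2$ on $[y,\infty)$. Hence $\mathbb ER_b(y)\le1+4L^4\sqrt{m(v)/N}$.

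Otherwise $m(v)\ge N/(16L^8)$, because $\sqrt{|a|}\ge h(a)/L\ge\sqrt N/(2L^2)$. Hence $\mathbb ER_b(y)\le L^{53}\le4L^{57}\sqrt{m(v)/N}$.

For $y\le y_1$ we use $\mathbb ER_b(y)\le n$ together with (16). Thus, in both Case 1 and Case 2,
$$
\varepsilon(v)-\varepsilon(v^+)\le4L^{57}\sqrt{m(v)/|v|}+2n^{-2}.
$$

By (C1), the spine nodes with $2^i\le|v|<2^{i+1}$ contribute at most $\sqrt2L$ to $\sum\sqrt{m(v)/|v|}$. The sum over the whole spine is therefore at most $L^2$. The first spine node with $|v|<L^{126}$ has $\varepsilon(v)\le L^{126}$, by Proposition 1(iii). Consequently,
$$\varepsilon(t)\le L^{126}+4L^{59}+2/n\le L^{127}.\qquad\square$$

### 4.2. Random bracketings

Let $\tau_N$ be a uniformly chosen bracketing with $N$ leaves. It is a Galton–Watson tree with $0$ or $2$ children, each with probability $1/2$, conditioned on its size.

Map the bracketing (3) recursively to the plane tree whose root carries the images of $a_1,\dots,a_k$. This is the classical bijection onto plane trees with $N$ vertices, and the image of $t$ has height $h(t)-1$. A uniform plane tree is also a conditioned critical Galton–Watson tree, with geometric offspring.

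We recall two known results.

(A) For a critical Galton–Watson tree with finite positive offspring variance, conditioned to have $N$ vertices, the height and the width each exceed $x$ with probability at most $Ce^{-cx^2/N}$. The constants depend only on the offspring law (Addario-Berry *et al.* [1, Theorems 1.1 and 1.2]).

(B) The height of a uniform plane tree with $N$ vertices has mean asymptotic to $\sqrt{\pi N}$. Divided by $\sqrt N$, it converges in law to a theta distributed variable $\Theta$, where
$$
\mathbb P(\Theta\le x)=\sum_{j\in\mathbb Z}(1-2j^2x^2)e^{-j^2x^2},\qquad x>0
$$
(de Bruijn *et al.* [6]; see also [1, Section 1]).

The width of the plane tree times $h(\tau_N)$ is at least $N$. So (A) implies
$$
\mathbb P\big(h(\tau_N)\le\sqrt N/\log n\big)\le Ce^{-c\log^2n}. \tag{17}
$$
The next lemma is a crude uniform version of the local limit theorem of Flajolet *et al.* [8].

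**Lemma 5.** *For all $N\le n$ and all $j$, we have $\mathbb P(h(\tau_N)=j)\le L^2/\sqrt N$.*

**Proof.** We may assume that $N\ge2$ and, by (17), that $j>\sqrt N/\log n$. Let $k=N-1$, and put
$$p(l)=4^{-k}\binom{2k}{k+l},\qquad D(l)=p(l)-\frac{p(l-1)+p(l+1)}2.$$
Coding plane trees by Dyck paths and using the reflection principle, we get
$$
\mathbb P(h(\tau_N)\le j)=\frac1{D(0)}\sum_{i\in\mathbb Z}D\big(i(j+1)\big),\qquad D(0)\ge cN^{-3/2}.
$$
The representation
$$D(l)=\frac1{2\pi}\int_{-\pi}^{\pi}(1-\cos\theta)\cos^{2k}(\theta/2)\cos(l\theta)\,{\rm d}\theta$$
gives $|D(l+1)-D(l)|\le CN^{-2}$. Now
$$\mathbb P(h(\tau_N)=j)=\frac1{D(0)}\sum_{i\in\mathbb Z}\big[D(i(j+1))-D(ij)\big].$$
The terms with $|i|\le\log^2n$ contribute at most $CN^{-1/2}\log^4n$. In the other terms $|ij|>\sqrt N\log n$, so by Hoeffding's inequality they contribute at most $CN^{3/2}e^{-c\log^2n}$. $\square$

**Proposition 4.** *The bracketing $\tau_n$ violates (C1) or (C2) with probability $o(1/n)$. It is regular with probability $1-O(1/L)$.*

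**Proof.** Given the part of $\tau_n$ outside a fixed position, the subtree at that position is uniform among the bracketings of its size. For the first assertion it is therefore enough to show that the root of $\tau_N$ violates (C1) or (C2) with probability $o(n^{-2})$, uniformly in $N\le n$. For (C2) this follows from (17).

For (C1), by (A) we need only consider paths from the root to a leaf at depth $d\le\sqrt N\log n$. Let $\tau$ be the unconditioned binary Galton–Watson tree, so that $\mathbb P(|\tau|=j)\asymp j^{-3/2}$. The variable $\zeta=\min\{1,\sqrt{|\tau|/N}\}$ satisfies
$$
\mathbb Ee^\zeta\le1+2\,\mathbb E\zeta\le1+CN^{-1/2}\log n.
$$
Each of the $2^d$ positions at depth $d$ belongs to $\tau$ with probability $2^{-d}$. Given this event, the $d$ subtrees hanging off the path are independent copies of $\tau$. If $|\tau|=N$ and the path violates (C1), the corresponding $d$ copies of $\zeta$ have sum larger than $L-1$. By Markov's inequality, the required conditional probability is at most
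$$
CN^{3/2}\sum_{d\le\sqrt N\log n}e^{1-L}\,(\mathbb Ee^\zeta)^d\le e^{C\log^2n-L}=o(n^{-2}).
$$

We turn to (C3). Call an internal node $v$ *well split* if $m(v)\ge|v|/(4L^4)$. The size decreases by a factor at most $1-1/(4L^4)$ at each such node, so the spine contains at most $4L^4\log n\le L^5$ of them.

Suppose that (C1) and (C2) hold, and that $v=ab$ violates (C3). Then $h(a)$ and $h(b)$ are both at least $\sqrt{|v|}/(2L)$, so $v$ is well split by (13). It therefore suffices to count the well split nodes violating (C3).

Fix a position. Condition on the tree outside it and on the sizes $|a|,|b|$, in such a way that the node $v=ab$ at this position is well split and $N=|v|\ge L^{126}$. Then $a$ and $b$ are independent and uniform. By the monotonicity of (2), $v$ is on the spine if and only if $h(v)\ge z$, for a threshold $z$ determined by the conditioning. This event is the union of $\{h(a)+1\ge z\}$ and $\{h(b)\ge z\}$.

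Put $G=\sqrt N/L^{10}\geq1$. On each of the two events, apply Lemma 5 to the other child. Conditionally, we obtain
$$
\mathbb P\big(h(v)\ge z,\ g(v)<G\big)\le\frac{2(2G+1)L^2}{\sqrt{m(v)}}\,\mathbb P(h(v)\ge z)\le\frac{12}{L^6}\,\mathbb P(h(v)\ge z).
$$
Taking expectations and summing over positions, the mean number of well split nodes violating (C3) is at most $12L^{-6}L^5=12/L$. $\square$

We can now state the main result.

**Theorem 1.** *As $n\to\infty$, all but a fraction $O((\log n)^{-3})$ of the bracketings $t$ of $n$ factors have the following two properties, simultaneously for every $F$ as in Section 2:*
$$
h(t)\le\mathbb E[T(X_t)]\le h(t)+(\log n)^{381}, \tag{18}
$$
$$
0\le F_t(x)-F_{[h(t)]}(x)\le n^{-1/9}\qquad\text{for all }x>0. \tag{19}
$$

**Proof.** By Proposition 4 we may assume that $t$ is regular. Then (18) follows from Propositions 1(iii) and 3.

Write $h=h(t)$. By Proposition 1(iii) there is a coupling with $Y_t\ge\Gamma_h$, and then $\mathbb E(Y_t-\Gamma_h)\le L^{127}$. The density of $\Gamma_h$ is at most $h^{-1/2}$, and $h\ge\sqrt n/L$. Hence, for every $y$ and every $\eta>0$,
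$$
0\le S_t(y)-\mathbb P(\Gamma_h>y)\le\mathbb P(y-\eta<\Gamma_h\le y)+\mathbb P(Y_t-\Gamma_h>\eta)\le\frac{\eta L^{1/2}}{n^{1/4}}+\frac{L^{127}}\eta.
$$
Taking $\eta=n^{1/8}$ and $y=T(x)$ gives (19). $\square$

**Corollary 1.** *Let $\tau_n$ be uniform and, given $\tau_n=t$, let $X$ have CDF $F_t$. As $n\to\infty$,*

*(i) the conditional CDF of $(T(X)-h(\tau_n))/\sqrt{h(\tau_n)}$ given $\tau_n$ converges uniformly, in probability, to the standard normal CDF;*

*(ii) $T(X)/\sqrt n$ converges in law to $\Theta$;*

*(iii) $\mathbb E[T(X)]\sim\sqrt{\pi n}$.*

**Proof.** Regular bracketings satisfy $\sqrt n/L\le h(t)\le L\sqrt n$. So (i) follows from (19) and the central limit theorem, and (ii) follows from (i) and (B).

Under (C1), Lemma 4(b) with $B=n^{2/5}$ gives
$$\mathbb EY_t\le y_0+\mathbb ER_t(y_0)\le h(t)+L^{13}n^{2/5}.$$
Condition (C1) fails with probability $o(1/n)$, and $h(t)\le\mathbb EY_t\le n$ always holds. Thus (iii) follows from (B). $\square$

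**Remark 2.** The exponents in Theorem 1 have not been optimized, and the estimates are only of asymptotic value. An exceptional set cannot be avoided in (18). For $t=l_kl_k$ we have $n=2k$ and $h(t)=k+1$, while $Y_t$ stochastically dominates the maximum of two independent copies of $\Gamma_k$. Hence $\mathbb EY_t-h(t)\ge c\sqrt n$ for large $n$.

## 5. Two special sequences

By Proposition 1(ii), $Y_t$ always dominates the maximum of $|t|$ independent exponential variables. We now show that the right-nested bracketings
$$r_1=\bullet,\qquad r_{n+1}=\bullet\,r_n$$
have the same centring $\log n$ as this maximum, but a different limit law. Let $\varphi(u)=\Phi(e^{-u})=e^{-u}-1+u$.

**Theorem 2.** *The equation $\sigma'=-\varphi(\sigma)$ has a unique positive solution on $\mathbb R$ such that $e^\xi\sigma(\xi)\to1$ as $\xi\to-\infty$. For every $\xi\in\mathbb R$,*
$$
\lim_{n\to\infty}\mathbb P\big(T(X_{r_n})-\log n>\xi\big)=\bar H(\xi):=\frac{e^{-\xi}}{\varphi(\sigma(\xi))}.
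$$
*Here $\bar H$ is a survival function with hazard rate $e^{-\sigma}$, and $\bar H(\xi)\sim\frac12\xi^2e^{-\xi}$ as $\xi\to\infty$.*

**Proof.** The function $\varphi$ is increasing and Lipschitz on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi(u)>0$ for $u>0$. So the positive solutions are global, decrease from $\infty$ to $0$, and are translates of one another. They grow at least linearly as $\xi\to-\infty$, so that $e^{-\sigma}$ is integrable there.

The logarithmic derivative of $e^{-\xi}/\varphi(\sigma(\xi))$ is $-e^{-\sigma(\xi)}$. Hence this function has a finite positive limit at $-\infty$, and the limit equals $1$ for exactly one translate. Since $\varphi(u)\sim u$ as $u\to\infty$, this is the required solution, and
$$
\bar H(\xi)=\exp\Big\{-\int_{-\infty}^\xi e^{-\sigma(w)}\,{\rm d}w\Big\}.
$$
As $\xi\to\infty$ we have $(1/\sigma)'\to1/2$. Thus $\varphi(\sigma(\xi))\sim2/\xi^2$, which gives the stated tail.

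We next identify the shape of the limit. Write $S_n=S_{r_n}$, $u_n=-\log\lambda_{r_n}$ and $q_n(x)=e^{-x}/S_n(x)$. For $n\ge2$, (5) and Proposition 1(iii) give
$$
u_n-u_{n-1}=-\log(1-q_n),\qquad e^{-x}\le q_n(x)\le\frac1{1+x}. \tag{20}
$$
By (8),
$$
0\le\Delta_{r_n}-\Delta_{r_{n-1}}=\Phi\Big(\frac1{1-q_n}\Big)\le\frac{q_n^2}{1-q_n}\le\frac{u_n-u_{n-1}}x.
$$
Summing these inequalities, we obtain
$$
\varphi(u_n(x))\le-u_n'(x)\le\varphi(u_n(x))+\frac{u_n(x)}x. \tag{21}
$$

For $n\ge2$, the function $u_n$ therefore decreases strictly from $\infty$ to $0$. Define $x_n$ by $u_n(x_n)=\sigma(0)$. By (20), $x_n$ is increasing and $u_n(x)\ge(n-1)e^{-x}$, so that $x_n\to\infty$.

From (21) and Gronwall's inequality, $u_n(x_n+\cdot)\to\sigma$ locally uniformly. Moreover, $u_n(x_n+\xi)\ge\varphi(\sigma(0))|\xi|$ for $-x_n<\xi<0$. By dominated convergence,
$$
S_n(x_n+\xi)=\exp\Big\{-\int_{-x_n}^\xi e^{-u_n(x_n+w)}\,{\rm d}w\Big\}\longrightarrow\bar H(\xi). \tag{22}
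$$
The convergence is uniform in $\xi$, because $\bar H$ is a continuous survival function.

It remains to locate $x_n$. By (20),
$$\eta_n:=u_{n+1}(x_n)-\sigma(0)=-\log(1-q_{n+1}(x_n))\to0.$$
On $[x_n,x_{n+1}]$ the function $u_{n+1}$ decreases from $\sigma(0)+\eta_n$ to $\sigma(0)$. So (21) gives
$$
\eta_n\sim\varphi(\sigma(0))\,(x_{n+1}-x_n).
$$
In particular $x_{n+1}-x_n\to0$, and then (22) gives
$$
\eta_n\sim q_{n+1}(x_n)\sim\frac{e^{-x_n}}{\bar H(0)}=\varphi(\sigma(0))\,e^{-x_n}.
$$
Comparing the two relations, we find $e^{x_{n+1}}-e^{x_n}\to1$. Hence $x_n-\log n\to0$, and the theorem follows from (22). $\square$

We conclude with the sequence of [7], whose $k$th term $X_k$ corresponds to the balanced bracketing with $2^{k-1}$ leaves. Here a single map is iterated, and the limit comes from Lévy's classical construction of solutions of the Abel equation (see Kuczma *et al.* [11]). Let $\psi$ be the inverse of $y\mapsto y-\log(1+y)$ on $(0,\infty)$. Let $\psi^k$, $k\in\mathbb Z$, denote its iterates, and put $y_k=\psi^k(1)$.

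**Proposition 5.** *We have $y_k\sim k\log k$. Moreover, $(T(X_{k+1})-y_k)/\log k$ converges in law to $A(\Gamma_1)$, where*
$$A(x)=\lim_{k\to\infty}\frac{\psi^k(x)-y_k}{y_{k+1}-y_k},\qquad x>0,$$
*is continuous, strictly increasing, and satisfies $A(\psi(x))=A(x)+1$.*

**Proof.** By (4), $S_{aa}=S_a(1-\log S_a)$, so that $T(X_{k+1})\stackrel D=\psi^k(\Gamma_1)$. From $y_{k+1}-y_k=\log(1+y_{k+1})$ we get $k\log2\le y_k\le1+k\log(1+y_k)$. Hence $\log y_k\sim\log k$, $\ y_{k+1}-y_k\sim\log k$ and $y_k\sim k\log k$.

Since $\psi'=1+1/\psi$, we have
$$
w_k(x):=\frac{(\psi^k)'(x)}{(\psi^k)'(1)}=\prod_{j=1}^k\frac{1+1/\psi^j(x)}{1+1/y_j}.
$$
Every compact subset of $(0,\infty)$ lies in some interval $[y_{-p},y_p]$. There the logarithm of the $j$th factor is at most $1/y_{j-p}-1/y_{j+p}$ in absolute value, and these bounds are summable. So $w_k$ converges locally uniformly to a positive continuous function $w$, and
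$$A(x)=\int_1^xw(z)\,{\rm d}z\Big/\int_1^{y_1}w(z)\,{\rm d}z.$$
The functional equation and the convergence in law follow from $y_{k+1}-y_k\sim\log k$. $\square$

Table 1 collects the four regimes. They hold for every $F$ as in Section 2.

**Table 1.** Behaviour of $-\log F(X_t)$ for bracketings of $n$ factors, as $n\to\infty$.

| Bracketing | Leading term | Order of fluctuations | Limit law |
|---|---|---|---|
| left-nested (classical) | $n$ | $\sqrt n$ | normal |
| uniform, given the tree | $h(t)$, of order $\sqrt n$ | $n^{1/4}$ | normal |
| balanced, $n=2^k$ | $\log_2n\cdot\log\log n$ | $\log\log n$ | $A(\Gamma_1)$ |
| right-nested | $\log n$ | $1$ | $\bar H$ |
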